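# A Noise-tolerantly Learnable Class Close to All Circuits, and the Power of One-sided Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

For every constant $c$, we construct a concept class that approximates every Boolean circuit of description length $n$ to within $n^{-c}$, and that is nevertheless PAC-learnable in polynomial time, under every distribution, in the presence of semi-random classification noise of any rate below $1/2$. Consequently, unless all circuits are learnable, tolerance of semi-random noise implies no fixed inverse-polynomial tolerance of adversarial noise. Under the Learning with Errors assumption, we prove the same for adversaries that may corrupt negative examples only, and we show that semi-random noise tolerance does not imply learnability from multiple-instance examples. For statistical query learners and classes like monomials or boxes, we prove the opposite: tolerating semi-random one-sided noise of any fixed rate is as hard as tolerating arbitrary one-sided noise.

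## 1 Introduction

In the semi-random model of classification noise, which goes back to (Sloan 1988), a random subset of the examples is handed to an adversary who decides on their labels. The version with an oblivious adversary is known as Massart noise. (Simon 2012) observed that "Minimum One-sided Disagreement" succeeds in the one-sided variant of this model. The same strategy solves two seemingly harder problems: agnostic learning with one-sided error, called reliable learning by (Kalai, Kanade, and Mansour 2012), and Multiple Instance Learning (MIL) with an arbitrary distribution on bags (Sabato and Tishby 2012).

Does every efficient learner for the semi-random model have to be that powerful? A closely related question was raised by (Diakonikolas, Gouleakis, and Tzamos 2019), who asked for non-trivial reductions between the Massart model and the agnostic model.

Halfspaces do not settle the matter. They can be learned up to error $\eta+\varepsilon$ under Massart noise of rate $\eta$ (Diakonikolas, Gouleakis, and Tzamos 2019), whereas even weak agnostic learning appears to be hard (Daniely 2016). But learning them to arbitrary accuracy is already hard under Massart noise (Chen et al. 2020; Diakonikolas et al. 2022). The closest separation result we know of is by (Blanc et al. 2025). It separates malicious from nasty noise, by any constant factor in the rate, under a fixed distribution.

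All results below are distribution-free:

- One class that is efficiently learnable in the semi-random model is $n^{-c}$-close to *every* circuit (Theorem 3.1). This needs no assumption. Adversarial noise of rate $n^{-c}$ then prevents even weak prediction, for every $c$, if and only if circuits are not PAC-learnable (Corollary 3.2).
- Under the Learning with Errors assumption (LWE), the same gap occurs for a *one-sided* adversary, and the class in question is not learnable in the MIL model (Theorem 4.1).
- A statistical query (SQ) learner for the concepts $f(x)\wedge f(x')$ under semi-random one-sided noise yields a learner for the concepts $f$ under arbitrary one-sided noise (Theorem 4.2). For monomials, it yields a learner for DNF formulas.

The rate $n^{-c}$ cannot be replaced by a negligible one, because every efficiently learnable class tolerates some inverse-polynomial rate.

Several ingredients come from earlier work. Encoding a key in the labels is an idea found in (Decatur, Goldreich, and Ron 1999) and (Blanc et al. 2025). Here the distribution may avoid the encoding, or concentrate on its least informative part. We arrange that either move reveals the key as well. That the domain distribution can betray the target is also exploited by (Feldman 2017). We use extractors as codes in the manner of (Ta-Shma and Zuckerman 2004). The combination of homomorphic encryption with a locked decryption circuit is due to (Goyal, Koppula, and Waters 2017) and (Wichs and Zirdelis 2017).

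## 2 Definitions, Notations and Tools

We write $[d]=\{1,\ldots,d\}$ and identify a $\{0,1\}$-valued function with the set on which it equals 1. The Euclidean norm is denoted $\|\cdot\|$. For a measure $P$ and a function $\chi$, $P(\chi)$ is the integral of $\chi$. All domains are finite, and the size parameter $n$ is assumed to be sufficiently large.

### Prerequisites from Learning Theory

In the *semi-random model* with rate $\eta<1/2$, instances $x_1,\ldots,x_m$ are drawn independently from an arbitrary distribution $P$. Each is *marked* independently with probability $\eta$. Unmarked instances receive the label given by the target $f$. The other labels are chosen by an unbounded, possibly randomized adversary who sees the whole sample. We set $p=1-2\eta$.

A class is *efficiently learnable* in this model if an algorithm, given $\varepsilon,\delta,\eta$, runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta,1/p)$ and, with probability at least $1-\delta$, returns a circuit $h$ with $P\{h\neq f\}\le\varepsilon$.

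In the *one-sided* variant, only negative examples are marked, any $\eta<1$ is allowed, and $1-\eta$ takes the place of $p$. It reduces to the two-sided model as in (Blum and Kalai 1998): overwrite each label by 0 with probability $\eta'=\eta/(1+\eta)$. Wrong labels are then confined to independent events of probability $\eta'=\eta(1-\eta')$, and $1-2\eta'\ge(1-\eta)/2$. Our learners for the two-sided model therefore cover both variants.

A distribution $Q$ on $X\times\{0,1\}$ is a *$\theta$-corruption* of $f$ if $Q\{f(x)\ne b\}\le\theta$. It is *one-sided for $f$* if $Q\{f(x)=1\wedge b=0\}=0$. A polynomial-time algorithm *tolerates adversarial noise of rate $\theta$* if, given examples from any $\theta$-corruption $Q$ of any concept, it returns with probability at least $2/3$ a circuit $h$ with
$$Q\{h(x)\neq b\}\le \tfrac12-\tfrac{1}{\mathrm{poly}(n)} .$$
For *one-sided* adversarial noise, this is required of one-sided $Q$ only. These demands are much weaker than agnostic and reliable learning, respectively.

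A noise-free learner that uses $m$ examples for $\varepsilon=\delta=1/10$ tolerates rate $1/(10m)$, since it is unlikely to see a corrupted label. We call this the *trivial tolerance*.

In MIL, an example is a bag of $r$ instances, drawn from an arbitrary distribution on $X^r$. It is labeled 1 iff it contains a positive instance.

The following lemma is a variant of a bound by (Angluin and Laird 1988).

**Lemma 2.1** *Let $\mathcal H$ be finite and $m\ge 2\ln(|\mathcal H|/\delta)/(p\varepsilon)^2$. In the semi-random model, with probability at least $1-\delta$, every $h\in\mathcal H$ with $P\{h\ne f\}>\varepsilon$ disagrees with more labels of the sample than $f$ does.*

**Proof:** Let $\xi_i=-1$ if $x_i$ is marked and $\xi_i=1$ otherwise. The excess number of disagreements of $h$ is at least $\sum_i\xi_i\cdot 1[h(x_i)\ne f(x_i)]$. The summands are independent, lie in $[-1,1]$, and have mean greater than $p\varepsilon$. Apply Hoeffding's inequality and the union bound. •

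### Prerequisites from Coding and Probability Theory

**Theorem 2.2 (Sudan, Trevisan, and Vadhan 2001)** *There are an absolute integer constant $\ell$, an odd length $d$ with $n\le d\le n^\ell$, and a polynomial-time code $u:\{0,1\}^n\to\{\pm1\}^d$ with the following property. Given $z\in\{\pm1\}^d$, all $s$ with $\langle u(s),z\rangle\ge n^{-11}d$ can be listed in deterministic polynomial time.*

Odd length is obtained by appending a constant coordinate to a code of length at least $n^{12}$ that is decodable from correlation $n^{-12}$.

**Theorem 2.3 (Guruswami, Umans, and Vadhan 2009)** *There is a polynomial $D=D(n)$ such that the following holds for every power of two $N\le2^{n/2}$. Each binary string $z$ of length at most $n$ can be assigned a set $\Gamma(z)\subseteq\mathbb Z_N$ of size at most $D$, so that the sets of any $N^2$ distinct strings cover at least $3N/4$ elements. The time needed to compute $\Gamma$ is bounded by a polynomial in $n$ alone.*

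Here $\Gamma(z)$ is the set of outputs, over all seeds, of their extractor for $n+1$ input bits, min-entropy $2\log N$ and error $1/4$.

**Theorem 2.4 (Bonami 1970)** *A polynomial $q$ of degree $j$ in independent uniform signs satisfies $(\mathbb E|q|^r)^{1/r}\le(r-1)^{j/2}(\mathbb Eq^2)^{1/2}$ for all $r\ge2$.*

### Prerequisites from Cryptography

These are needed for Theorem 4.1 only. By LWE we mean the hardness, for polynomial-size circuits, of Learning with Errors with a subexponential modulus-to-noise ratio.

**Theorem 2.5** *Under LWE, the following objects exist.*

1. *A pseudorandom function $G_K:\{0,1\}^n\to\{0,1\}$ with key $K\in\{0,1\}^n$ (Goldreich, Goldwasser, and Micali 1986).*
2. *For every polynomial depth bound, a semantically secure public-key encryption scheme that allows circuits of that depth to be evaluated on encrypted inputs, efficiently and without decryption errors. The sizes of keys, ciphertexts and the decryption circuit are polynomial in $n$ and the depth bound, regardless of the size of the evaluated circuit (Gentry, Sahai, and Waters 2013).*
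3. *A lockable obfuscator. Given a circuit $C$ with $n$ output bits, a lock $s\in\{0,1\}^n$ and a message, it produces a program that returns the message on every input $z$ with $C(z)=s$. Suppose that $s$ is uniform and independent of $C$, the message and any side information. Then the program is computationally indistinguishable from one generated from the lengths of these data alone (Goyal, Koppula, and Waters 2017; Wichs and Zirdelis 2017; for perfect correctness see Goyal et al. 2020).*

## 3 A Learnable Class Close to All Circuits

Let $X=\{0,1\}^n$. For $s\in\{0,1\}^n$, let $g_s:X\to\{0,1\}$ be the function computed by the circuit with description $s$. After padding of descriptions and inputs, every circuit is of this form.

Our class depends on a public hash function $\Phi$ of polynomial description length. It is drawn once and is known to the learner.

**Theorem 3.1** *For every constant $c\ge1$, there are $N=\mathrm{poly}(n)$ and a class $\mathcal D=\{f_{s,\sigma}:s\in\{0,1\}^n,\ \sigma\in\mathbb Z_N\}$ with the following properties.*

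1. *Every $f_{s,\sigma}$ has a circuit of size $n^{c_0}$, where $c_0$ does not depend on $c$.*
2. *For all $s$ and $x$, at most a fraction $n^{-c}$ of the values $\sigma$ satisfy $f_{s,\sigma}(x)\ne g_s(x)$.*
3. *For all but a fraction $2^{-n}$ of the choices of $\Phi$, the class $\mathcal D$ is efficiently learnable in the semi-random model.*

**Proof:** We first describe the construction. Take $\ell,d,u$ from Theorem 2.2, and put $L=2\ell+1$ and $k=d^{L+1}$. Let $\Phi:X\to\{\pm1\}^d$ have uniform, $k$-wise independent values. A random polynomial of degree less than $k$ over $GF(2^d)$ will do. Define
$$\mathrm{maj}_s(x)=1\iff\langle u(s),\Phi(x)\rangle>0 .$$

Let $N$ be the smallest power of two with $N\ge2n^{c+1}D^2$, and take $\Gamma$ from Theorem 2.3. With $z$ ranging over the $n$ non-empty prefixes of $s$, set
$$E(s,\sigma)=\sigma+\bigcup_z\Gamma(z),\qquad R(s,\sigma)=\{x\in X:\Gamma(x)\cap E(s,\sigma)\neq\emptyset\}.$$
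The concept $f_{s,\sigma}$ equals $\mathrm{maj}_s$ on $R(s,\sigma)$ and equals $g_s$ elsewhere.

Property 1 is clear. For fixed $x$ and $s$, at most $nD^2$ shifts $\sigma$ put $x$ into $R(s,\sigma)$. Hence
$$\Pr_\sigma\{x\in R(s,\sigma)\}\le n^{-c}/2, \tag{1}$$
which gives Property 2.

Property 3 requires more notation. For $B\subseteq[d]$, let $\Phi_B(x)=\prod_{i\in B}\Phi_i(x)$. For $\rho:X\to\mathbb R$, let $\rho_j$ be the vector with entries
$$\rho_j(B)=\sum_x\rho(x)\Phi_B(x),\qquad |B|=j .$$
Call $\rho$ *flat* if $\|\rho\|_\infty\le d^{-3L}\|\rho\|_1$. Call $\Phi$ *good* if
$$\|\rho_j\|\le n^j\|\rho\|_1\quad\text{for all flat }\rho\text{ and all }j\in[L]. \tag{2}$$
A fixed set $J\subseteq X$ is *semi-randomly labeled by $f$* if its points are marked independently with probability $\eta$ and every unmarked point $x$ has label $f(x)$. Finally, put
$$M=\lceil d^{5L}p^{-2}\ln(2/\delta)\rceil,\qquad M'=MN+N^2 .$$

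The proof rests on three statements.

**Claim 1:** $\Phi$ is good with probability at least $1-2^{-n}$.

**Claim 2:** There is a polynomial-time procedure MAJ that maps a labeled set to a list of strings, with the following property. If $\Phi$ is good, $|J|\ge M$, and $J$ is semi-randomly labeled by $\mathrm{maj}_s$, then $s\in\mathrm{MAJ}(J)$ with probability at least $1-\delta$.

**Claim 3:** There is a polynomial-time procedure DECODE with the following property. If $\Phi$ is good, $|I|\ge M'$, and $I\cap R(s,\sigma)$ is semi-randomly labeled by $\mathrm{maj}_s$, then $s\in\mathrm{DECODE}(I)$ with probability at least $1-\delta$. The labels outside $R(s,\sigma)$ may be arbitrary.

Moreover, if $I$ is specified by membership bits within a given set of labeled points, DECODE is computed by an efficiently constructible circuit of depth $n^{c_1}$, where $c_1$ is an absolute constant.

We derive Property 3 before verifying the claims. Let $\mathcal H$ consist of $\mathcal D$ and all subsets of $X$ with fewer than $M'$ elements, so that $\ln|\mathcal H|=O(nM')$. The learner proceeds as follows:

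1. Draw a sample of the size required by Lemma 2.1. Let $I$ be its set of distinct instances, each with the label of its first occurrence.
2. Take as candidates all $f_{s',\sigma'}$ with $s'\in\mathrm{DECODE}(I)$ and $\sigma'\in\mathbb Z_N$.
3. Add the set of size less than $M'$ that has the fewest disagreements with the sample. It is found by picking the instances with the largest positive surplus of 1-labels over 0-labels.
4. Return a candidate with the fewest disagreements.

Condition on the instances. If $|I|\ge M'$, the target is a candidate with probability at least $1-\delta$. If $|I|<M'$, the positive instances of the sample form a set that competes in Step 3 and has the same disagreements as the target. In either case, the output has no more disagreements than the target. By Lemma 2.1, its error is at most $\varepsilon$ with probability at least $1-2\delta$. Rescaling $\delta$ gives Property 3.

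*Verification of Claim 1.* Fix $j\in[L]$ and a unit vector $v$ indexed by the $j$-subsets of $[d]$. Put $q_v(x)=\sum_Bv(B)\Phi_B(x)$. For fixed $x$, Theorem 2.4 with $r=n+1$ and Markov's inequality give
$$\Pr\{|q_v(x)|>2n^{j/2}\}\le2^{-n-1}.$$
By $k$-wise independence, the probability that $k$ or more points $x$ satisfy $|q_v(x)|>2n^{j/2}$ is at most $2^{nk}2^{-(n+1)k}=2^{-k}$.

For each $j$, choose a $1/2$-net of the unit sphere with at most $5^{d^L}$ elements. Except with probability $L5^{d^L}2^{-k}\le2^{-n}$, every net vector has fewer than $k$ such exceptional points. On these points we still have $|q_v|\le d^{j/2}$. Since $\langle v,\rho_j\rangle=\sum_x\rho(x)q_v(x)$, it follows that
$$\|\rho_j\|\le2\max_{v\in\text{net}}\langle v,\rho_j\rangle\le4n^{j/2}\|\rho\|_1+2kd^{j/2}\|\rho\|_\infty .$$
For flat $\rho$, this is at most $(4n^{j/2}+1)\|\rho\|_1\le n^j\|\rho\|_1$.

*Verification of Claim 2.* Write the labels as $y:J\to\{\pm1\}$. All functions on $J$ are extended to $X$ by zero. For each $B\subseteq[d]$ with $|B|<L$, MAJ does the following:

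1. Form $v^B\in\mathbb Z^d$ with $v^B_i=y_{|B|+1}(B\cup\{i\})$ for $i\notin B$ and $v^B_i=0$ for $i\in B$.
2. For each threshold $\tau\ge0$, form $z^\tau$ with $z^\tau_i=\mathrm{sign}(v^B_i)\cdot1[|v^B_i|>\tau]$. There are at most $d+1$ distinct such vectors.
3. In $z^\tau$ and in $-z^\tau$, replace the zeros either all by $1$ or all by $-1$. Apply the list decoder of Theorem 2.2 to each resulting word.

Let $u=u(s)$, $m=|J|$, $\gamma=n^{-4}$, and $t(x)=\langle u,\Phi(x)\rangle/\sqrt d$. Since $d$ is odd, $1/\sqrt d\le|t(x)|\le\sqrt d$.

We first remove the random part of the noise. Let $\xi(x)=-1$ if $x$ is marked and $\xi(x)=1$ otherwise. Define on $J$
$$\nu=y-(\xi-p)\,\mathrm{sign}(t),\qquad\pi=t\,\nu,\qquad\mu=\|\pi\|_1 .$$
Whatever the adversary does, $y\,\mathrm{sign}(t)\ge\xi$. Hence $p\le\nu\,\mathrm{sign}(t)\le3$ on $J$, and therefore
$$\pi\ge0,\qquad\mu\ge\|\nu\|_1/\sqrt d\ge pm/\sqrt d. \tag{3}$$
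Since $\|\nu\|_\infty\le3$, $\|\pi\|_\infty\le3\sqrt d$ and $m\ge M$, both $\nu$ and $\pi$ are flat.

The difference $y-\nu$ depends on the marks only, and its values are independent with mean zero. By Hoeffding's inequality, with probability at least $1-\delta$, all entries of $y_j-\nu_j$ for $j\in[L]$ are at most $\sqrt{2m\ln(2d^L/\delta)}$ in absolute value. By (3) and the choice of $M$, this implies
$$\|y_j-\nu_j\|\le\frac{\gamma\mu}{2L}\qquad(j\in[L]). \tag{4}$$
We show that (4) forces $s$ into the list.

Consider the mutually adjoint lowering and raising operators
$$(\mathsf Av)(B)=\frac1{\sqrt d}\sum_{i\notin B}u_i\,v(B\cup\{i\}),\qquad(\mathsf A^*v)(B)=\frac1{\sqrt d}\sum_{i\in B}u_i\,v(B\setminus\{i\}).$$
On vectors indexed by $j$-sets, the Cauchy–Schwarz inequality gives $\|\mathsf Av\|\le\sqrt j\,\|v\|$. Direct expansion gives $\mathsf A\mathsf A^*-\mathsf A^*\mathsf A=(1-2j/d)\,\mathrm{Id}$, so that $\|\mathsf A^*v\|\ge\|v\|/2$ for $j\le L$. Expanding the product $t\cdot\Phi_B$ and using $\pi\ge0$, we obtain
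$$\mu=\mathsf A\nu_1,\qquad\pi_{j+1}=\mathsf A^*\nu_j+\mathsf A\nu_{j+2}. \tag{5}$$

The key step is to show that
$$\|\mathsf Ay_j\|>\gamma\|y_j\|\quad\text{for some }j\in[L]. \tag{6}$$
Suppose that (6) fails. Then (4) implies $\|\mathsf A\nu_j\|\le\gamma(\|\nu_j\|+\mu)$ for all $j\in[L]$. Put
$$a_j=\frac{\|\nu_j\|+\mu}{n^j\mu}.$$
The first identity in (5) gives $\mu\le\gamma n\mu a_1$, that is, $a_1\ge n^3$. The second identity, together with (2), gives for $j\le L-2$
$$\|\nu_j\|\le2\|\mathsf A^*\nu_j\|\le2n^{j+1}\mu+2\gamma(\|\nu_{j+2}\|+\mu).$$
Consequently $a_j\le3n+a_{j+2}/n$. By (2) and (3), $a_L\le\sqrt d+1\le n^\ell$. Applying the recurrence $\ell$ times yields $a_1\le6n+1$. This contradicts $a_1\ge n^3$ and proves (6).

For the index $j$ from (6), we have
$$\|\mathsf Ay_j\|^2=\frac1d\sum_{|B|=j-1}\langle u,v^B\rangle^2,\qquad j\,\|y_j\|^2=\sum_{|B|=j-1}\|v^B\|^2 .$$
Thus some $v=\pm v^B$ satisfies $\langle u,v\rangle>\beta\sqrt d\,\|v\|$, where $\beta=n^{-5}\le\gamma/\sqrt L$. Rescale $v$ so that $\|v\|^2=d$, and let $z^\tau$ be its threshold vectors. Then
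$$v=\int_0^\infty z^\tau\,\mathrm d\tau,\qquad\langle u,z^\tau\rangle\le d/\tau^2 .$$
If $\langle u,z^\tau\rangle\le\beta^2d/4$ held for all $\tau$, we would get
$$\langle u,v\rangle\le d\int_0^\infty\min\{\beta^2/4,\ \tau^{-2}\}\,\mathrm d\tau=\beta d,$$
which is false. Hence some $z^\tau$ has $\langle u,z^\tau\rangle\ge n^{-11}d$. One of the two ways of replacing its zeros does not decrease this inner product, and the list decoder finds $s$.

*Verification of Claim 3.* For $e\in\mathbb Z_N$, let $I_e=\{x\in I:e\in\Gamma(x)\}$, and let $W=\{e:|I_e|<M\}$. DECODE returns all strings found by the following two searches:

1. Run $\mathrm{MAJ}(I_e)$ for every $e\in\mathbb Z_N$.
2. For every $\sigma'\in\mathbb Z_N$, start with the empty string and perform $n$ rounds. In each round, extend every current string by one bit in both ways, and keep the extensions $z$ with $\sigma'+\Gamma(z)\subseteq W$. If there are more than $N^2$ of them, keep any $N^2$.

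Suppose that some $e\in E(s,\sigma)$ lies outside $W$. This condition does not depend on the marks. Then $I_e\subseteq R(s,\sigma)$ and $|I_e|\ge M$, so the first search succeeds by Claim 2.

Suppose instead that $E(s,\sigma)\subseteq W$. At most $MN$ points $x\in I$ have $\Gamma(x)\cap W\neq\emptyset$. At least $N^2$ points therefore have $\Gamma(x)$ disjoint from $W$, and Theorem 2.3 gives $|W|\le N/4$. By the same theorem, fewer than $N^2$ strings $z$ satisfy $\sigma+\Gamma(z)\subseteq W$. All non-empty prefixes of $s$ are among them. For $\sigma'=\sigma$, the second search never truncates its list, and it finds $s$.

It remains to bound the depth. The numbers $|I_e|$ and the entries of the vectors $v^B$ are sums of at most $2^n$ terms, so they are computed by adder trees of depth $O(n^2)$. The rest of each call of MAJ takes time bounded by an absolute polynomial in $n$, and all calls run in parallel. Each round of the second search tests its at most $2N^2$ strings in parallel and collects the survivors with a sorting network of $O(\log^2N)=O(n^2)$ layers. The size of the circuit depends on $c$, but this depth bound does not. •

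**Corollary 3.2** *The following statements are equivalent.*

1. *Boolean circuits are not PAC-learnable in polynomial time, even without noise.*
2. *For every $c$, no algorithm that is given a good $\Phi$ tolerates adversarial noise of rate $n^{-c}$ for the class $\mathcal D$.*

**Proof:** Suppose that such an algorithm exists for some $c$. By Property 2 and averaging over $\sigma$, the noise-free examples of any $g_s$ under any distribution form an $n^{-c}$-corruption of some $f_{s,\sigma}$. Drawing $\Phi$ and running the algorithm gives a distribution-free weak learner for circuits. By (Schapire 1990), circuits are then PAC-learnable.

Conversely, suppose that circuits are PAC-learnable. By Property 1, $\mathcal D$ is learnable without noise from a polynomial number of examples whose exponent is independent of $c$. For large $c$, the trivial tolerance exceeds $n^{-c}$. •

## 4 One-sided Adversaries and Multiple-Instance Examples

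The adversary in Corollary 3.2 flips labels in both directions. To obtain a one-sided adversary, we embed $\mathrm{maj}_s$ only inside the positive region of a pseudorandom function. The learner cannot recognize this region, so it runs DECODE under encryption.

**Theorem 4.1** *Assume LWE. For every constant $c\ge1$, there is a class $\mathcal C$ with the following properties. The length of its instances and the circuit size of its concepts are bounded by a polynomial in $n$ that is independent of $c$.*

1. *$\mathcal C$ is efficiently learnable in the semi-random model, two-sided as well as one-sided.*
2. *No algorithm tolerates one-sided adversarial noise of rate $n^{-c}$ for $\mathcal C$.*
3. *No polynomial-time algorithm learns $\mathcal C$ from bags of size $n$, not even with error $1/2-1/\mathrm{poly}(n)$.*

**Proof:** We keep the notation of Section 3. Choose independently $\Phi$, $\sigma$, uniform strings $K,s\in\{0,1\}^n$, and a key pair $(pk,sk)$. The depth bound of the encryption scheme is the depth of $G$ plus $n^{c_1}$.

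Let $\Lambda$ be the lockable obfuscation, with lock $s$ and message $sk$, of the circuit that decrypts $n$ ciphertexts under $sk$. Define the *header*
$$\omega=(\Phi,\ \sigma,\ pk,\ \mathrm{Enc}_{pk}(K),\ \Lambda).$$
Instances are pairs $(\omega',x)$, where $\omega'$ is any string of the length of a header and $x\in\{0,1\}^n$. The concept $f_{\omega,K,s}$ labels $(\omega',x)$ with 1 iff
$$\omega'=\omega\ \wedge\ G_K(x)=1\ \wedge\ \big(x\notin R(s,\sigma)\ \vee\ \mathrm{maj}_s(x)=1\big). \tag{7}$$
The class $\mathcal C$ consists of all concepts that can be generated in this way with a good $\Phi$.

As for Property 1, let $\mathcal H$ contain the functions (7) for arbitrary strings $\omega,K,s$ of the right lengths, together with all sets of fewer than $M'$ instances. Then $\ln|\mathcal H|$ is polynomially bounded. We use the learner from Theorem 3.1 with a different Step 2. For each header in the sample, it does the following:

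1. Collect the distinct points $x$ that occur with this header, with the labels of their first occurrences.
2. Build the circuit that maps a key $K'$ to $\mathrm{DECODE}(I(K'))$, where $I(K')$ consists of the collected points with $G_{K'}(x)=1$. Evaluate it on the encrypted key in the header.
3. Feed each encrypted list entry into the program $\Lambda$ of the header. Use the output as a secret key to decrypt this entry and the key in the header. Add the resulting function (7) to the candidates.

A time limit takes care of malformed headers.

Consider the header of the target. If $|I(K)|\ge M'$, Claim 3 shows that, with probability at least $1-\delta$, some list entry is an encryption of $s$. On that entry $\Lambda$ returns $sk$, and the target becomes a candidate. If $|I(K)|<M'$, the sample contains fewer than $M'$ distinct positive instances, and the best small set does at least as well as the target. Lemma 2.1 now gives Property 1.

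As for Property 2, let $Q$ be the distribution of $((\omega,x),G_K(x))$ for uniform $x$. By (7), $Q$ is one-sided for $f_{\omega,K,s}$, and its labels are wrong only inside $R(s,\sigma)$. By (1), Markov's inequality and Claim 1, the following holds with probability at least $1/3$ over the set-up: the concept belongs to $\mathcal C$, and $Q$ is an $n^{-c}$-corruption of it.

An algorithm that tolerates this noise therefore passes the following efficient test with constant probability. Run it on examples from $Q$, and check on polynomially many fresh examples that its hypothesis achieves at least half of the promised advantage. The test uses only $\omega$ and values of $G_K$. We modify it in three steps:

1. Replace $\Lambda$ by a simulated program. This is permitted because $s$ is uniform and is used nowhere else in the test.
2. Replace $\mathrm{Enc}_{pk}(K)$ by $\mathrm{Enc}_{pk}(0^n)$. This is permitted because $sk$ is no longer used.
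3. Replace $G_K$ by a random function. This is permitted because $K$ now serves only to produce labels.

By Theorem 2.5, each step changes the probability of passing negligibly. In the final test, the labels are independent fair coins unless a point $x$ repeats. The probability of passing is then negligible, which is a contradiction.

As for Property 3, choose a uniform bit $b$ and fill a bag with $n$ independent instances from $Q$ conditioned on label $b$. If $b=0$, the bag has no positive instance. By pseudorandomness, $G_K$ equals 1 on at least a third of the points, except for a negligible fraction of keys. If this holds and $Q$ is an $n^{-c}$-corruption, a bag with $b=1$ lacks a positive instance with probability at most $(3n^{-c})^n$.

Hence, with constant probability over the set-up, polynomially many such bags are negligibly far from a correctly labeled MIL sample, and an MIL learner predicts $b$ with inverse-polynomial advantage. The bags can be generated from examples of $Q$ by rejection sampling. After the same three replacements, they are independent of their labels up to negligible statistical distance. This is again a contradiction. •

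We now turn to a setting in which semi-random noise *is* as hard as one-sided adversarial noise. For a class $\mathcal C$ over $X$, let $\mathcal C^{(2)}=\{f\times f:f\in\mathcal C\}$, a class over $X^2$. If $f$ is a monomial or a box, then so is $f\times f$.

Call a distribution on labeled examples *$\eta$-admissible* for a concept if positive instances always have label 1 and each negative instance has label 1 with conditional probability at most $\eta$. This is the oblivious special case of semi-random one-sided noise.

An SQ learner (Kearns 1998) of *complexity $T(\varepsilon)$* runs in time $T(\varepsilon)$. It submits circuits computing $[0,1]$-valued functions of a labeled example and receives their expectations within $\pm1/T(\varepsilon)$. For every admissible distribution and all valid answers, it returns with probability at least $2/3$ a hypothesis of error at most $\varepsilon$.

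**Theorem 4.2** *Fix $0<\eta<1$, and suppose that $\mathcal C^{(2)}$ has an SQ learner of complexity $T$ for $\eta$-admissible distributions. Then there is an algorithm with time bound*
$$\mathrm{poly}\big(n,\ T(\eta\varepsilon^4/256),\ 1/\varepsilon,\ \log(1/\delta)\big)$$
*and the following property. Given examples from any $Q$ that is one-sided for $f\in\mathcal C$, it returns with probability at least $1-\delta$ a hypothesis $h$ such that*
$$Q\{h(x)=1\wedge b=0\}\le\varepsilon,\qquad Q\{h(x)=0\wedge f(x)=1\}\le\varepsilon. \tag{8}$$

**Proof:** Put
$$\alpha=\frac{\varepsilon^2}2,\qquad\lambda=\frac\eta2,\qquad\varepsilon_0=\frac{\lambda\alpha^2}{32},\qquad T=T(\varepsilon_0),\qquad\tau=\min\Big\{\frac1{2T},\frac{\alpha^2}8\Big\}.$$
The main step is the following statement.

**Claim 4:** Suppose that we can sample distributions $P_0,P_1$ on $X$ with $P_0(f)=0$ and $P_1(f)\ge\alpha$. Then, within the stated time bound, we can compute a list of functions $X\to[0,1]$ that with high probability contains some $\chi$ with $|P_1(\chi)-P_0(\chi)|\ge\tau$.

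The theorem follows from Claim 4 by a standard potential argument, as in (Trevisan, Tulsiani, and Vadhan 2009). Let $g(x)=Q\{b=0\mid x\}$ and $\beta=\alpha\tau/8$. We maintain a function $\tilde g:X\to[0,1]$, initially $1/2$, and write
$$\mathrm{cor}(\chi)=\mathbb E[(\tilde g-g)\chi].$$
This quantity can be estimated from examples. Let $P_1$ and $P_0$ be the distributions with densities $\tilde g(1-g)/Z_1$ and $(1-\tilde g)g/Z_0$ with respect to the marginal of $Q$, where $Z_1,Z_0$ are normalizing constants. They can be sampled by rejection, and
$$\mathrm{cor}(\chi)=Z_1P_1(\chi)-Z_0P_0(\chi).$$
Each round of the algorithm consists of three steps:

1. Form a list containing the constant 1, the function $h=1[\tilde g\le\varepsilon/2]$, and the output of Claim 4, run with a time limit.
2. Estimate $\mathrm{cor}(\chi)$ within $\pm\beta$ for every $\chi$ in the list.
3. If some estimate has absolute value at least $2\beta$, subtract $\pm\beta\chi$ from $\tilde g$, with the sign of the estimate, and truncate to $[0,1]$. Otherwise return $h$.

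An update decreases $\mathbb E(\tilde g-g)^2$ by at least $\beta^2$, so there are at most $\beta^{-2}$ updates. We choose the failure probabilities of the individual steps so that they sum to at most $\delta$.

At termination, $|\mathrm{cor}(\chi)|\le3\beta$ throughout the list. In particular $\mathbb E[gh]\le\varepsilon/2+3\beta\le\varepsilon$, which is the first part of (8).

Assume that $\mathbb E[\tilde gf]\ge\alpha$ at termination. Since $g$ vanishes on $f$, we have $Z_1\ge\alpha$, $P_1(f)\ge\alpha$ and $P_0(f)=0$. Moreover $|Z_1-Z_0|\le3\beta$, so that $Z_0\ge\alpha/2$ and rejection sampling is efficient. The function from Claim 4 then has $|\mathrm{cor}(\chi)|\ge Z_1\tau-3\beta\ge5\beta$, a contradiction. Thus $\mathbb E[\tilde gf]<\alpha$, and Markov's inequality gives the second part of (8).

We finally verify Claim 4. Let $U=(P_1+P_0)/2$ and $\Delta=(P_1-P_0)/2$. The signed measure $\Delta$ has total mass zero. It satisfies $\Delta\le U$ everywhere and $\Delta=U$ on $f$. Define
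$$V(x,x')=U(x)U(x')-\tfrac12\Big(\Delta(x)f(x')U(x')+f(x)U(x)\Delta(x')\Big).$$
Then $V$ has total mass 1 and vanishes on $f\times f$. Outside $f\times f$, at most one of the two subtracted terms is present, so $V\ge U^2/2$ there.

Let $Q^*$ produce a pair from $U^2$ with label 1 with probability $\lambda$, and a pair from $V$ with label 0 otherwise. A negative pair has label 1 with conditional probability at most
$$\frac{\lambda}{\lambda+(1-\lambda)/2}\le\eta .$$
Thus $Q^*$ is $\eta$-admissible for $f\times f$.

We cannot sample $V$, since it depends on $f$. Instead we run the SQ learner and answer each query within $\pm1/(2T)$ as if $V$ were $U^2$. Record the restriction of every query to label 0, and record the final hypothesis $h^*$. With probability at least $1/2$, one of these at most $T+1$ functions $\psi:X^2\to[0,1]$ satisfies
$$|U^2(\psi)-V(\psi)|\ge\tau. \tag{9}$$
Indeed, as long as no query satisfies (9), our answers are valid for $Q^*$. If they remain valid and the learner succeeds, then
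$$U^2(h^*)\ge\frac{\alpha^2}4-\frac{\varepsilon_0}\lambda,\qquad V(h^*)\le\frac{\varepsilon_0}{1-\lambda},$$
so that $h^*$ satisfies (9).

We now fix one of the two arguments, as in the treatment of multi-example queries by (Blum, Kalai, and Wasserman 2003). With $\psi_{x'}(x)=(\psi(x,x')+\psi(x',x))/2$, the definition of $V$ gives
$$U^2(\psi)-V(\psi)=\mathbb E_{x'\sim U}\big[f(x')\,\Delta(\psi_{x'})\big].$$
Hence (9) implies $\mathbb E_{x'\sim U}|P_1(\psi_{x'})-P_0(\psi_{x'})|\ge2\tau$. The quantity under this expectation is at most 1, so it is at least $\tau$ with probability at least $\tau$. We draw $x'\sim U$ and list $\psi_{x'}$ for every recorded $\psi$. This succeeds with probability at least $\tau/2$, and independent repetitions prove Claim 4. •

**Corollary 4.3** *Under the hypothesis of Theorem 4.2, $\mathcal C$ is learnable from arbitrarily distributed bags of size $r$, and unions of $r$ concepts from $\mathcal C$ are PAC-learnable. In both cases the time bound is that of Theorem 4.2 with $\varepsilon/(2r)$ in place of $\varepsilon$.*

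**Proof:** For bags, let $Q$ produce a random member of a random bag together with the label of the bag. This distribution is one-sided for the target. Label a bag with 1 iff it contains an instance accepted by $h$. Each of the two kinds of error is at most $r$ times the corresponding probability in (8).

The noise-free examples of a union are one-sided for each of its members. Apply (8) to all $r$ members, with confidence parameter $\delta/r$, and add up the errors. •

For example, an SQ learner of complexity $n^{O(\log(1/\varepsilon))}$ for monomials under semi-random one-sided noise of rate $0.01$ would yield a quasi-polynomial distribution-free learner for DNF formulas.

## 5 Closing Remarks

**Minimizing disagreement is not necessary:** For the class of Theorem 4.1, "Minimum One-sided Disagreement" is intractable in a strong sense. A hypothesis with no false positives and error at most $n^{-c}$ exists, yet no efficient algorithm finds any hypothesis with error $0.49$. Still, the class is learnable with semi-random one-sided noise of every rate below 1.

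**The public hash function:** We do not know an explicit good $\Phi$. The learner of Theorem 3.1 therefore receives $\Phi$ as a public random string or as advice. Writing $\Phi$ into the instances, as in Theorem 4.1, removes this dependence.

**What remains open:** The separating classes are constructed for their purpose, and the polynomials in their time bounds have large degree. We do not know whether one-way functions suffice for Theorem 4.1. Nor do we know whether Theorem 4.2 holds for arbitrary learners of monomials. Its proof uses the SQ restriction to simulate a distribution that it cannot sample, while Theorem 4.1 makes no claim about $\mathcal C^{(2)}$.
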